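# A Randomized Almost-Linear Time Algorithm for Fractional Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite graph with $m$ edges and $n$ vertices on each side that has a perfect matching. Each edge $e$ carries a real weight $c_e$ and a positive real weight $d_e$. The *fractional assignment problem* asks for a perfect matching $X$ minimizing $c(X)/d(X)$. For integer weights bounded in magnitude by $C$ and $D$, Shigeno, Saruwatari and Matsui solved it in $O(\sqrt n\,m\log D\log(nCD))$ time.

We give a randomized algorithm that finds an exact optimum with high probability in $m^{1+o(1)}$ arithmetic operations and comparisons. The bound does not depend on the weights, and the algorithm is strongly polynomial.

**Key Words.** Fractional programming, assignment problems, strongly polynomial algorithms, randomized algorithms, dynamic cut sparsifiers.

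## 1 Introduction

A ratio of two linear functions is usually minimized by solving a sequence of linear problems. The length of the sequence grows either with the precision of the data or with the dimension. This paper shows that both losses can be avoided for assignments.

Let $G=(I,J,E)$ be bipartite, with $|I|=|J|=n$ and $|E|=m$. An *assignment* is a perfect matching, and we assume that one exists. For $c\in\mathbb R^E$ and $d\in\mathbb R^E_{>0}$, the problem is

$$(\mathbf{FAP}):\quad\text{minimize}\quad \operatorname{ratio}(X)=\frac{\sum_{e\in X}c_e}{\sum_{e\in X}d_e}\quad\text{over all assignments }X.$$

Shigeno, Saruwatari and Matsui [17] obtained the bound $O(\sqrt n\,m\log D\log(nCD))$ for integer weights with $|c_e|\le C$ and $d_e<D$. We improve it to $m^{1+o(1)}$ for arbitrary real $c$ and positive real $d$ (Theorem 13). Our algorithm is randomized and is correct with high probability, meaning with probability $1-m^{-k}$ for any fixed $k$. Arithmetic operations, comparisons and random bits have unit cost. The exponent of $m$ is optimal, and we know of no earlier bound for **FAP** that is independent of the weights and below $nm$.

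Section 2 reviews earlier methods. Section 3 develops the tools, Section 4 describes the algorithm, and Section 5 analyzes it.

## 2 Previous works

Let $\mathbf{FAP}(\lambda)$ be the linear assignment problem with weights $c-\lambda d$, and let $\lambda^*$ be the optimal value of **FAP**. Parametric methods rest on the following fact [7].

**Observation.** *The optimal value of $\mathbf{FAP}(\lambda)$ has the sign of $\lambda^*-\lambda$. The problems $\mathbf{FAP}(\lambda^*)$ and* **FAP** *have the same optimal assignments.*

For integer weights, binary search needs $O(\log(nCD))$ linear problems. The algorithm of [17] saves time by solving them approximately. With the flow algorithm of Chen et al. [5], binary search takes $m^{1+o(1)}\log^2(nCD)$ time. With that of Wice [19], it takes $m\log^{O(1)}(nCD)$ expected time. The last bound is better than ours by a factor $m^{o(1)}$ when the weights are polynomially bounded. However, these bounds grow with the length of the weights and do not apply to real weights.

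Strongly polynomial algorithms come from Megiddo's parametric search [13, 14], from the simplex method of Kabadi and Punnen [11], and from Newton's method [16]. Dadush, Koh, Natura and Végh [6] accelerated Newton's method to $O(m\log m)$ linear problems, each solvable in $O(nm+n^2\log n)$ time [8]. Even with a linear-time assignment algorithm, the general reductions of [6] and [13] would give only quadratic bounds.

We borrow several ideas.

- Steps along the cuts of a dynamic tree, measured by a dual barrier, are due to van den Brand et al. [3], whose data structure we use. Sampling one edge of a cut also appears in [19].
- Lemma 3 is a spanning tree version of constructions of Räcke [15] and Mądry [12]; see also [9].
- Our rebuilding by levels resembles that of [5].
- Progress by discarding edges goes back to Tardos [18].
- The outermost search uses Chan's randomized technique [4].

## 3 Basic ideas

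The algorithm keeps a penalty on each edge and discards edges whose penalties become large. A single potential function pays for all changes of the penalties, across all values of $\lambda$. To make this affordable, we replace the pair $(c,d)$ by sparse approximations that are accurate at the unknown target value of $\lambda$.

We assume that $m$ is large, and we keep the same $m$ when working in subgraphs. Put $V=I\cup J$. An edge is *live* until it is discarded. Vectors are indexed by the live edges and by one extra coordinate $0$, whose unit vector is $\mathbf e_0$. We set $c_0=d_0=0$.

A *point* is a vector $v\ge0$ with $v_0=1$ whose entries sum to $1$ at every vertex. We identify assignments with integral points. Every point is a convex combination of assignments, so $\operatorname{ratio}(v)=c\cdot v/d\cdot v\ge\lambda^*$.

For $y\in\mathbb R^V$ define
$$(\nabla y)_{ij}=y_i-y_j\quad(i\in I,\ j\in J),\qquad(\nabla y)_0=\sum_{j\in J}y_j-\sum_{i\in I}y_i .$$
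Then $\nabla y\cdot v=0$ for every point $v$. Write $a\equiv a'$ if $a-a'=\nabla y$ for some $y$. When $y$ is the indicator of $S\subseteq V$, we write $\nabla S$. Note that $\nabla V=0$.

Each edge has a penalty $\sigma_e\ge1$, initially $1$. The edge *dies* when $\sigma_e>m^2$, and its penalty is then frozen. Put $x_e=1/\sigma_e$ on live edges and $x_0=1$. Define
$$\|a\|_x=\sum_{e\text{ live}}x_e|a_e|,\qquad [a]_x=\min_{a'\equiv a}\|a'\|_x .$$

An *$(r,\nu)$-sample* is a random outcome, either empty or a pair $(e,\pm)$, such that
$$\Pr[(e,+)]-\Pr[(e,-)]=x_er_e/\nu\quad\text{for every live }e.$$
A *step* with outcome $(e,\pm)$ sets $\sigma_e:=\max\{1,(1\pm\rho)\sigma_e\}$, where $\rho\le1/2$ is fixed later. A step with empty outcome changes nothing.

**Lemma 1** *Let $Z$ be a live assignment, and put $\Phi=\sum_{e\in Z}\sigma_e+\sum_{e\in E}\ln(2m^2/\sigma_e)$. A step with an $(r,\nu)$-sample increases $\Phi$ by at most $\rho\,r\cdot(Z-x)/\nu+\rho^2$ in expectation.*

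**Proof.** Multiplying $\sigma_e$ by $1\pm\rho$ increases $\Phi$ by at most $\pm\rho(Z_e/x_e-1)+\rho^2$. Raising a penalty from below $1$ to $1$ does not increase $\Phi$. Now take expectations. //

All terms of $\Phi$ are nonnegative, so $\Phi>m^2$ once an edge of $Z$ dies.

We use the following result of [3, Section 4]; see Theorem 4.1, Definition 4.2 and Lemma 4.3 there, and Section 4.4 for the deterministic version. Let a graph with $N$ edges and polynomially bounded capacities undergo $O(N)$ edge updates. In total time $N^{1+o(1)}$, one can deterministically and explicitly maintain two objects.

- A capacitated tree of diameter $N^{o(1)}$ on a superset of the vertices. For any two disjoint sets of graph vertices, the minimum cut in the tree is between $1$ and $q=N^{o(1)}$ times that in the graph.
- A directed graph with $O(\sqrt{\log N})$ layers and polylogarithmic in-degrees, which has a node for every tree edge and every graph edge. The graph edges reachable from a tree edge $f$ include all edges crossing its cut. Their total capacity is at most $q$ times that of $f$.

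**Lemma 2** *There is $\gamma=m^{o(1)}$ with the following property. For a changing subgraph of $G$ with weights $x_e\in[m^{-2},1]$, one can maintain a rooted tree $T$ on a superset of $V$, with diameter at most $\gamma$ and capacities $u_f\ge0$. Preprocessing takes $m^{1+o(1)}$ time and updates take $m^{o(1)}$ amortized time. If $S_f\subseteq V$ is the set below the tree edge $f$, then:*

(1) *$u_f\ge x(\partial S_f)$, and every $S\subseteq V$ extends to a node set of $T$ whose boundary has capacity at most $\gamma\,x(\partial S)$.*

(2) *In $m^{o(1)}$ time one can draw an outcome that equals each $e\in\partial S_f$ with probability $x_e/u_f$ and is otherwise empty. For unit weights, $\partial S_f$ can be listed in $u_fm^{o(1)}$ time.*

**Proof.** Round each $x_e$ up to a power of two $w_e$, and join a new root to all vertices by edges of weight $m^{-4}$. Apply the cited structure, restarting it periodically. At most $p=m^{o(1)}$ directed paths end at any node of the layered graph.

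Let $u_f$ be the sum of $w_e$ over all directed paths from $f$ to an original edge $e$. Then $u_f\ge x(\partial S_f)$, and $u_f$ is at most $pq$ times the capacity supplied by [3]. Hence $S$ has an extension of capacity at most $2pq^2(x(\partial S)+m^{-3})$. If $\partial S\neq\emptyset$, this is at most $4pq^2x(\partial S)$. Otherwise the capacity is below $m^{-2}$ and is therefore zero.

Store the corresponding path sum at every node. One change affects at most $p$ sums. Using these sums, choose a path from $f$ with probability $w_e/u_f$, where $e$ is its end. If $e\in\partial S_f$ and there are $k$ paths from $f$ to $e$, accept $e$ with probability $x_e/(kw_e)$. To list the cut, traverse the reachable nodes with nonzero sums. //

Since $T$ has small diameter, we can also maintain sums of vertex quantities over the sets $S_f$, such as $\nabla S_f\cdot x$ and $(\nabla S_f)_0$. We time-stamp the parent pointers, so that earlier versions of $T$ can still be climbed.

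For a spanning tree of a capacitated graph, the *load* of a tree edge is the capacity of its fundamental cut. Other edges have load $0$.

**Lemma 3** *Let a connected multigraph have $N\le m^2$ edges, with positive capacities $u_f$ whose ratios are $m^{O(1)}$. In $Nm^{o(1)}$ expected time one can draw a spanning tree in which every edge $f$ has expected load at most $m^{o(1)}u_f$.*

**Proof.** Given a probability distribution $p$ on the edges, give $f$ the length $(p_f+1/N)/u_f$ and the multiplicity $\lceil Np_f\rceil+1$. A spanning tree of polylogarithmic average stretch can be found in near-linear time [1]. With $r_f=\operatorname{load}(f)/u_f$, it satisfies
$$\sum_f(p_f+1/N)r_f=\sum_f(p_f+1/N)\operatorname{stretch}(f)\le\alpha,$$
where $\log_2N\le\alpha=\log^{O(1)}m$. Put $k=2^{\lceil\sqrt{\log m}\rceil}$, and call $f$ *heavy* if $r_f>k$. There are at most $\alpha N/k$ heavy edges.

Build $k$ such trees, each time taking $p_f$ proportional to the product of $1+\min\{r_f,k\}/k$ over the earlier trees. The sum of these products grows by a factor of at most $1+\alpha/k$ per tree. Since $1+t\ge2^t$ on $[0,1]$, the mean of $\min\{r_f,k\}$ over the $k$ trees is at most $3\alpha$ for every $f$. Choose one of the trees uniformly. If it has no heavy edge, return it.

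Otherwise, call a vertex a *portal* if it is an end of a heavy edge or a branching vertex of the subtree spanning these ends. Remove an edge of least load from each path between consecutive portals. The remaining forest $F$ has no heavy edge. It has $O(\alpha N/k)$ components, each with one portal.

Contract $F$ and apply the sampling of [2]. In near-linear time it reweights the edges, preserving each capacity in expectation. With high probability it keeps $O(\log m)$ edges per vertex on average and preserves all cuts within a factor $2$. Recursively draw a tree $T'$ of the sampled graph, and return $F\cup T'$. If the sampled graph is disconnected, has too many edges, or has more than twice the total capacity, use an arbitrary $T'$. Failures of the sampling add at most $u_f$ to the expected load of any $f$, because the capacity ratios are polynomial.

Suppose that the recursive call has factor $\gamma'\ge1$. Given $F$, every $e\notin F$ then has expected load at most $4\gamma'u_e$. For $f\in F$, let $Y$ be the component of $F-f$ without a portal. In the chosen tree, $Y$ is bounded by $f$ and at most one other edge, whose load is no larger. Thus $u(\partial Y)\le2r_fu_f$.

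In $F\cup T'$, the fundamental cut of $f$ is the symmetric difference of $\partial Y$ and the fundamental cuts of the edges in $T'\cap\partial Y$. Its expected capacity is at most $(1+4\gamma')u(\partial Y)$. So each level of recursion multiplies the factor by $O(\alpha)$. There are $O(\sqrt{\log m})$ levels, and the capacity ratios stay polynomial throughout. //

Fix an integer $\gamma=m^{o(1)}$, $\gamma\ge2$, for which Lemma 2 holds and the factor in Lemma 3 is at most $\gamma-1$.

To *reduce* a vector $a$ whose edge entries vanish outside a set $A$, we proceed as follows.

1. Temporarily delete $A$ from the structure of Lemma 2. Let $T_A$ consist of the root and its paths to the ends of $A$.
2. Let $H$ consist of $A$, with capacities $x_e$, and the edges of $T_A$ of positive capacity. Extend $a$ by zero to the tree edges.
3. Apply Lemma 3 to each component of $H$. Choose $y$ on the nodes of $T_A$ so that $a-\nabla y$ vanishes on the resulting forest. On a tree edge, $\nabla y$ means the value at the child minus that at the parent.
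4. Give every other node of $T$, implicitly, the value of its parent.

This takes $(|A|+1)m^{o(1)}$ expected amortized time. We can later evaluate any $y_v$ in $m^{o(1)}$ time. The identity
$$\nabla y=\sum_{f\in T_A}(\nabla y)_f\,\nabla S_f\tag{1}$$
also gives $\nabla y\cdot x$ and $(\nabla y)_0$.

Write $Pa$ for the vector $a-\nabla y$ on $H$. The map $P$ is linear, annihilates potential differences, and has entries in $\{0,\pm1\}$. Its column $f$ is supported on $f$ or on the fundamental cut of $f$. Hence the support of this column has expected capacity at most $\gamma$ times the capacity of $f$.

**Lemma 4** (1) *Let $\nu$ be the capacity-weighted $\ell_1$-norm of $Pa$. Then $\|a-\nabla y\|_x\le\nu$ and $\mathbb E\nu\le\gamma^2[a]_x$. If $\nu>0$, then before $A$ is reinserted we can draw $(a-\nabla y,\nu)$-samples in $m^{o(1)}$ time each.*

(2) *With unit weights, $a-\nabla y$ can be written out in $(|A|+1)m^{o(1)}$ expected time. Suppose that some $a'\equiv a$ has at most $U$ edge entries of magnitude above $\theta$. Then, with probability at least $1/2$, and surely if $U=0$, at most $6\gamma^2U$ edge entries of $a-\nabla y$ have magnitude above $5\gamma m^2\theta$.*

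**Proof.** (1) The first inequality follows from identity (1) and $u_f\ge x(\partial S_f)$. Let $y^*$ attain $[a]_x$. Write it as a constant plus a positive combination of its level sets, and extend each level set by Lemma 2. Then $a-\nabla y^*$ has norm at most $\gamma[a]_x$ on $H$. Since $Pa=P(a-\nabla y^*)$, the bound on $\mathbb E\nu$ follows.

To sample, choose an edge of $H$ in proportion to its contribution to $\nu$. If it lies in $A$, return it with its sign. If it is a tree edge $f$, draw $e$ by Lemma 2(2), and use the sign of the contribution of $f$ to $-(\nabla y)_e$.

(2) The support of $Pa$ has expected capacity at most $\gamma|A|$, so we can list the relevant cuts in the stated time.

Let $a'=a-\nabla y^*$, and let $B$ be its set of large entries. Make $y^*$ constant on each component of the live graph without $A\cup B$. This changes each value by at most $2n\theta$. Extend the indicator of each component by Lemma 2. On $H$ we now have $a-\nabla y^*=v'+v''$, where $v'$ has support of capacity at most $U+2\gamma U\le3\gamma U$, and $v''$ is supported on $A\setminus B$ with $\sum_e|v''_e|\le5m^2\theta$.

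By Markov's inequality, the support of $Pv'$ has capacity at most $6\gamma^2U$ with probability at least $1/2$. This capacity bounds the number of live edges that belong to the support or cross one of its tree edges. The entry of any other live edge is a signed sum of at most $\gamma$ entries of $Pv''$, each of magnitude at most $5m^2\theta$. //

## 4 Algorithm

We first describe a procedure **Search**, which is given an estimate $\beta>0$ of the denominator. Afterwards we remove the need for this estimate. The parameters are
$$L=\Big\lceil\sqrt{\log m/\log\gamma}\Big\rceil,\quad K=\lceil m^{2/L}\rceil,\quad Q=m^4,\quad\Psi=\lceil(L+3)\log_2Q\rceil,$$
$$\Lambda=6\Psi^28^L,\quad\kappa=\frac1{100(3\gamma^2)^{L+1}},\quad\eta=\frac{\kappa}{\Lambda\lceil\log m\rceil},\quad\rho=\frac{\eta}{2\gamma}.$$
The numbers $K,\Psi,\Lambda,1/\kappa,1/\eta,1/\rho$ are all $m^{o(1)}$. Let $U_0=K^{\ell_0}$ be the least power of $K$ that is at least $m/\rho^2$. Then $\ell_0\le L$ and $U_0=m^{1+o(1)}$.

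We keep two copies of the structure of Lemma 2 on the live graph, one with weights $x$ and one with unit weights.

**Centering.** The procedure **Center** makes the following *centering steps* as long as one applies.

- If $|\nabla S_f\cdot x|>(\eta/\gamma)u_f$ for an edge $f$ of the weighted tree, step with a $(\pm\nabla S_f,u_f)$-sample, using the sign of $\nabla S_f\cdot x$.
- If $|d\cdot x-\beta|>2\eta\beta$, step with a $(\pm d,d\cdot x)$-sample, using the sign of $d\cdot x-\beta$.

If a required sample has $u_f=0$ or $d\cdot x=0$, there is no live assignment and the run halts. With a list of violated tree edges and a balanced tree on the numbers $d_ex_e$, each step costs $m^{o(1)}$ amortized time.

**Lemma 5** *When* **Center** *returns, there is a point $\bar x$ with $|\bar x_e-x_e|\le\eta x_e$ for all live $e$. It satisfies $|d\cdot\bar x-\beta|\le4\eta\beta$.*

**Proof.** Extend $S\subseteq V$ by Lemma 2. Then $\nabla S$ is a signed sum of the vectors $\nabla S_f$ over the boundary of the extension. Hence $|\nabla S\cdot x|\le\eta\,x(\partial S)$. These are the cut conditions for a flow with bounds $\pm\eta x_e$ that corrects all vertex sums of $x$. The last claim follows from the second centering test. //

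For each such $x$ we fix one $\bar x$. The algorithm never computes it.

**Sketches.** A *sketch* is a triple $\mathcal F=(\tilde c,\tilde d,\varepsilon)$, with $\varepsilon$ convex and piecewise linear, such that for every real $t$
$$c-td\equiv\tilde c-t\tilde d+h\quad\text{for some }h\text{ with }h_0=0,\ \ \sum_e|h_e|\le\varepsilon(t).$$
Its *size* is the number of edges on which $\tilde c$ or $\tilde d$ is nonzero. The triple $(c,d,0)$ is a sketch, and a sketch remains valid when edges die.

The procedure $\mathbf{Compress}(\mathcal F,U)$ works as follows, with $R=6\gamma^2U$.

1. Reduce $\tilde c$ and $\tilde d$ with unit weights, using the same set $A$ and the same forest. Call the results $\bar c$ and $\bar d$.
2. Let $q$ be the $(2R+1)$-th largest $|\bar d_e|$, or $0$ if there is none. If $q>0$, let $t'$ be the median of $\bar c_e/\bar d_e$ over these $2R+1$ edges. Otherwise let $t'=0$.
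3. Keep coordinate $0$ and the $2R$ edges with largest $|\bar d_e|$. Among the other edges, keep the $R$ with largest $|\bar c_e-t'\bar d_e|$. Set the remaining entries of both vectors to zero.
4. Let $p$ be the largest $|\bar c_e-t'\bar d_e|$ that was dropped, or $0$ if there is none. The new error function is $\varepsilon'(t)=\varepsilon(t)+m(p+q|t-t'|)$.

Each dropped edge has $|\bar c_e-t\bar d_e|\le p+q|t-t'|$. The result is therefore a sketch, of size at most $18\gamma^2U$.

**Trials.** The algorithm holds an upper bound $\lambda$ on $\lambda^*$ and a scale $M$, both set by **Refine** below. A trial tries to lower $\lambda$ by $\delta/(10\beta)$ within $K^\ell$ *cost steps*. These steps follow a vector $a$ that stands for $c-\lambda d$.

A trial maintains a vector equivalent to $a$ by means of levels $i=\ell,\dots,0$. Put $r^{\ell+1}=a$ and $\nu_{\ell+1}=0$. Let $A_\ell$ be the edge support of $a$. For $i<\ell$, let $A_i$ be the set of live edges hit by a step since level $i+1$ was built.

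To *build* level $i$, reduce the restriction of $r^{i+1}$ to $A_i$ with the weights $x$. Among $\lceil3\log_2m\rceil$ independent forests, use the one with the least value $\nu$ in Lemma 4(1), and call its potential $y^i$. Put
$$r^i=r^{i+1}-\nabla y^i,\qquad\nu_i=\nu_{i+1}+\nu,$$
and, if $\nu>0$, store $K^i$ independent samples from Lemma 4(1). Levels are always built in decreasing order.

To sample at level $i$, use its next stored sample with probability $\nu/\nu_i$. Otherwise sample at level $i+1$, and make the outcome empty if its edge was hit between the two builds. By induction, this is an $(r^i,\nu_i)$-sample and $\|r^i\|_x\le\nu_i$, both for the weights at the time level $i$ was built.

Every level is *expired* in the first pass of the loop below. In later passes, level $i$ is expired if the number of steps in this trial, of both kinds, has reached a new multiple of $K^i$ since the previous check. In particular, level $0$ is always expired. Each level has a label $b_i$. Throughout, $g$ denotes the current value of
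$$g=r^0\cdot x+\eta\nu_0+\delta .$$

**Trial**$(\mathcal F,\delta,\ell)$
**begin**
 let $t_0$ minimize $\varepsilon(t)/\eta+\beta|t-\lambda|$; **if** the minimum exceeds $\delta$ **then return**;
 $a:=\tilde c-t_0\tilde d-(\lambda-t_0)\beta\,\mathbf e_0$;
 **repeat** $K^\ell$ **times**
 **begin**
  **Center**;
  give every expired level the label $3M$, and build these levels;
  **while** $7\delta/8<g\le b_0/2$ **do** halve all labels equal to $b_0$, and build their levels;
  **if** $g\le7\delta/8$ **then** set $\lambda:=\lambda-\delta/(10\beta)$ and **return**;
  make a cost step with an $(r^0,\nu_0+\delta)$-sample
 **end**
**end.**

The last sample is a level-$0$ sample with probability $\nu_0/(\nu_0+\delta)$, and is otherwise empty. The labels always satisfy $b_\ell\le\dots\le b_0$, so each rebuilding concerns an initial segment $0,\dots,i$ of the levels.

The choice of $t_0$ gives
$$a\cdot v=(c-\lambda d)\cdot v+O(\eta\delta)\quad\text{for every point }v\text{ with }|d\cdot v-\beta|\le4\eta\beta.\tag{2}$$
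Since $r^0\equiv a$, Lemma 5 gives $|r^0\cdot x-a\cdot\bar x|\le\eta\nu_0$. Hence
$$a\cdot\bar x+\delta\le g\le a\cdot\bar x+\delta+2\eta\nu_0.\tag{3}$$

**The schedule.** Trials are called in a fixed order.

**Refine**$(\mathcal F,\ell)$
**begin**
 **Center**; $(c',d',\varepsilon'):=\mathbf{Compress}(\mathcal F,0)$;
 let $t_1$ minimize $|c'_0-td'_0|+\varepsilon'(t)$, and let $M$ be the minimum;
 $\lambda:=t_1+2M/\beta$;
 **if** $M>0$ **then repeat** $5\Psi$ **times**
  **for** $\delta=16M,8M,\dots,2^{-\Psi}M$ **do** **Trial**$(\mathcal F,\delta,\ell)$
**end.**

**Work**$(\mathcal F,\ell)$
**begin**
 **if** $\ell=0$ **then** **Refine**$(\mathcal F,0)$
 **else repeat** $4K$ **times**
  **begin** **Work**$(\mathbf{Compress}(\mathcal F,K^{\ell-1}),\ell-1)$; **Refine**$(\mathcal F,\ell-1)$ **end**
**end.**

The procedure $\mathbf{Search}(G,\beta)$ initializes the penalties and runs $\mathbf{Work}((c,d,0),\ell_0)$, cutting it off after $U_0/\rho$ steps. It then finds an assignment $X$ in the last live graph that had one. This takes $m^{1+o(1)}$ time, by binary search over the order of deaths and the deterministic flow algorithm of [3]. It returns $X$, together with the minimum of $\operatorname{ratio}(X)$ and all values taken by $\lambda$.

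**Lemma 6** *Whenever $\lambda$ is assigned a value, the current point $\bar x$ has $\operatorname{ratio}(\bar x)\le\lambda$. In particular,* **Search** *never returns a value below $\lambda^*$.*

**Proof.** In **Refine**, the sketch $(c',d',\varepsilon')$ has size $0$. Hence
$$|(c-t_1d)\cdot v|\le M\quad\text{for every point }v,\tag{4}$$
and the claim follows from $d\cdot\bar x\ge\beta/2$. In a trial, $g\le7\delta/8$ together with (2) and (3) gives $(c-\lambda d)\cdot\bar x\le-\delta/9$ for the old $\lambda$. Thus $\operatorname{ratio}(\bar x)\le\lambda-\delta/(10\beta)$. //

**Finding the scale of the denominator.** Number the edges so that $d_1\le\dots\le d_m$, and let $G_k$ consist of the first $k$ edges. As Lemma 12 will show, **Search** with unit denominators solves linear assignment problems. Below we solve each such problem by taking the best of $O(\log m)$ runs.

**Visit**$(i,j)$
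**begin**
 find an optimal solution $X$ of $\mathbf{FAP}(UB)$ on $G_j$, if $G_j$ has an assignment;
 **if** $X$ exists, $\operatorname{ratio}(X)\le UB$ and $d\cdot X\ge d_i$ **then** — $(\star)$
  **if** $i=j$ **then**
   **for** each $\beta=d_i(1+\eta)^k\le nd_i$, $k=0,1,\dots$, **repeat** $O(\log m)$ **times**
    $UB:=\min\{UB,\text{ value of }\mathbf{Search}(G_i,\beta)\}$
  **else** split $[i,j]$ into $\min\{K,j-i+1\}$ nearly equal intervals, and **Visit** them in random order;
 find an optimal solution $X$ of $\mathbf{FAP}(UB)$ on $G$;
 **if** $\operatorname{ratio}(X)<UB$ **then** $UB:=\operatorname{ratio}(X)$ **else** output $X$ and stop the algorithm
**end.**

**Algorithm**
**begin** $UB:=$ the ratio of any assignment; **Visit**$(1,m)$ **end.**

## 5 Analysis of the algorithm

We begin with the running time of **Search**, which does not depend on the quality of $\beta$.

**Lemma 7** **Search** *makes at most $\Lambda U_0$ cost steps and takes $m^{1+o(1)}$ expected time.*

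**Proof.** A call $\mathbf{Refine}(\cdot,\ell)$ makes at most $6\Psi^2K^\ell$ cost steps. By induction, $\mathbf{Work}(\cdot,\ell)$ makes at most $6\Psi^28^\ell K^\ell$.

Consider a trial with parameter $\ell$ that makes $N$ steps. Its sketch has size $O(\gamma^2K^{\ell+1})$. A label is halved $O(\Psi)$ times between two expirations, so level $i$ is built $O(\Psi(1+N/K^i))$ times. Each build serves at most $K^i$ cost steps, so the stored samples suffice. We have $|A_i|\le K^{i+1}$ for $i<\ell$, and entries of $r^{i+1}$ are evaluated from the stored potentials. Thus a build of any level $i$ costs $K^im^{o(1)}$.

To know $g$, we update $a\cdot x$ and the numbers $\nabla y^i\cdot x$ after each step. The trial therefore costs $(N+K^\ell)m^{o(1)}$.

There are at most $(4K)^{\ell_0-\ell}$ calls $\mathbf{Work}(\cdot,\ell)$. Apart from recursion and the cost charged to steps, each takes $K^\ell m^{o(1)}$ time. Since there are at most $U_0/\rho$ steps, the total is $m^{1+o(1)}$. //

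For Lemmas 8–12, fix a number $\mu$ and an assignment $Z$ such that
$$Z\text{ is optimal for }\mathbf{FAP}(\mu),\qquad\operatorname{ratio}(Z)\le\mu,\qquad|d\cdot Z-\beta|\le\eta\beta.\tag{H}$$
Our aim is to show that **Search** returns a value at most $\mu$. By linear programming duality,
$$c-\mu d\equiv s+z\,\mathbf e_0,\qquad s\ge0,\quad s\cdot Z=0,\quad z=(c-\mu d)\cdot Z\le0 .$$
Let $\Delta_U$ be the $(U+1)$-th largest $s_e$ over the live edges, or $0$ if there is none. Put $\Delta=\Delta_0$. This number never increases.

Although **Compress** does not know $\mu$, its result is accurate there.

**Lemma 8** *With probability at least $1/2$, and surely if $U=0$, the result of $\mathbf{Compress}(\mathcal F,U)$ satisfies $\varepsilon'(\mu)\le Q\max\{\varepsilon(\mu),\Delta_U\}$.*

**Proof.** The reduction is linear, so Lemma 4(2) applies to $\tilde c-\mu\tilde d$ with $\theta=\Delta_U+\varepsilon(\mu)$. With the stated probability, all but $R$ edges satisfy $|\bar c_e-\mu\bar d_e|\le\xi$, where $\xi=5\gamma m^2\theta$.

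If $q>0$, at least $R+1$ of the $2R+1$ ratios lie within $\xi/q$ of $\mu$, and hence so does their median. In every case, $q|t'-\mu|\le\xi$. Among the edges with $|\bar d_e|\le q$, at most $R$ therefore have $|\bar c_e-t'\bar d_e|>2\xi$. Thus $p\le2\xi$, and $\varepsilon'(\mu)\le\varepsilon(\mu)+3m\xi$. This implies the claim. //

Call the run *finished* once $\lambda$ has taken a value at most $\mu$, or once $z+n\Delta\le0$. In the second case every live assignment has ratio at most $\mu$. The run is *open* while it is unfinished and $Z$ is live.

During a call of **Refine** in an open run, put
$$W=s\cdot\bar x,\qquad\Gamma=(\lambda-\mu)\beta-z>0 .$$
For $v=\bar x$ and for $v=Z$ we have
$$(c-\lambda d)\cdot v=s\cdot v-\Gamma+O(\eta\Gamma).\tag{5}$$
We also have
$$W\le3M,\qquad\Gamma\le5M,\qquad\Delta\le4m^2\Gamma.\tag{6}$$
Indeed, (4) gives $t_1-2M/\beta\le\operatorname{ratio}(Z)\le\mu<\lambda\le t_1+2M/\beta$. The first two bounds follow from this, from (4), and from the identities
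$$W=(c-\mu d)\cdot(\bar x-Z),\qquad -z=(\mu-\operatorname{ratio}(Z))\,d\cdot Z.$$
For the third, consider the moment when $\lambda$ was last set. Lemma 6 and (5) give $s\cdot\bar x\le2\Gamma$ at that moment, and $\bar x_e\ge1/(2m^2)$ on every live edge.

Call a cost step *good* if $W\ge\kappa(\nu_0+\delta)$. The next lemma says that every trial is nearly harmless, and that a trial with the right $\delta$ is useful. In conditional expectations we do not reveal the unused stored samples, since no decision depends on them.

**Lemma 9** *The following hold while the run is open.*

(1) *A cost step increases $\Phi$ by at most $-\dfrac{\rho W}{2(\nu_0+\delta)}+O(\rho\eta)$ in expectation.*

(2) *Suppose that every build attains at most twice the bound on $\mathbb E\nu$ in Lemma 4(1). A trial with $2\Gamma\le\delta\le4\Gamma$ and $\varepsilon(\mu)\le\eta\Gamma$ either makes $K^\ell$ good steps or multiplies $\Gamma$ by at most $4/5$.*

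**Proof.** (1) By (2) and (5),
$$r^0\cdot(Z-x)\le a\cdot(Z-\bar x)+\eta\nu_0\le-W+O(\eta)(\Gamma+\delta+\nu_0).$$
At a cost step we also have, by (3),
$$0<g\le W-\Gamma+\delta+O(\eta)(\Gamma+\delta+\nu_0).\tag{7}$$
Hence $\Gamma\le2(W+\delta+\nu_0)$, and so $r^0\cdot(Z-x)\le-W/2+O(\eta)(\nu_0+\delta)$. Apply Lemma 1.

(2) Taking $t=\mu$ shows that the trial passes its first test. By (2), (3) and (5), we have $g\ge W$ whenever $g$ is tested. Together with (6), this shows that $b_i$ bounds the value of $W$ at the time level $i$ was built.

Apart from coordinate $0$, the vector $a$ is equivalent to $s+(\mu-t_0)d-h$, where $\sum_e|h_e|\le\eta\delta$. Moreover, $\beta|\mu-t_0|\le\Gamma+\delta\le3\delta/2$. So when level $i$ was built,
$$[a]_x\le2W+2\delta\le B:=2b_0+2\delta .$$
At that time, the part of $r^{i+1}$ outside $A_i$ had norm at most $\nu_{i+1}$, because its weights had not changed. Therefore $\nu_i\le\nu_{i+1}+2\gamma^2(B+\nu_{i+1})$.

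At a cost step, $b_0<2g$ and $\delta<8g/7$. It follows that
$$\nu_0+\delta\le(3\gamma^2)^{L+1}B\le7(3\gamma^2)^{L+1}g,$$
and hence $g/7\ge2\kappa(\nu_0+\delta)$. Since $\delta-\Gamma\le3\delta/4<6g/7$, inequality (7) gives
$$W\ge g/7-O(\eta)(\nu_0+\delta)\ge\kappa(\nu_0+\delta).$$
Thus every cost step is good. If the trial returns early, it lowers $\Gamma$ by $\delta/10\ge\Gamma/5$. //

Call a run *lucky* if the supposition on builds in Lemma 9(2) holds and, in each completed call of **Work** with $\ell\ge1$, at least $K$ of its $4K$ compressions satisfy Lemma 8. A build fails with probability at most $m^{-3}$. A call fails with probability at most $e^{-K/2}$, by Hoeffding's inequality. So the run is lucky with probability $1-o(1)$.

**Lemma 10** *Suppose that a lucky run is open at the end of $\mathbf{Refine}(\mathcal F,\ell)$, and that $\Delta\ge Q\varepsilon(\mu)$ at that time. Then the call has made $K^\ell$ good steps or has divided $\Delta$ by at least $Q^{L+1}$.*

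**Proof.** Assume that it made fewer good steps. By (6), $\varepsilon(\mu)\le\eta\Gamma$ in all its trials.

Suppose that $\Gamma\ge2^{-\Psi}M$ at the end. In each sweep over $\delta$, the quotient $\delta/\Gamma$ starts above $2$ and ends at most $1$. It falls by a factor of at most $2$ from one trial to the next. So some trial of the sweep has $2\Gamma\le\delta\le4\Gamma$. By Lemma 9(2), the final $\Gamma$ is at most $5M(4/5)^{5\Psi}<2^{-\Psi}M$, a contradiction.

Hence, by (6), the final $\Delta$ is below $4m^22^{-\Psi}M$. When $M$ was computed, taking $t=\mu$ and using Lemma 8 gave
$$M\le|z|+2\varepsilon'(\mu)\le n\Delta+2Q\Delta\le3Q\Delta .$$
The claim follows from $2^\Psi\ge Q^{L+3}$. //

The *progress* of a call is the number of its good steps plus the number of edges that die in it.

**Lemma 11** *Suppose that a lucky run is open at the end of $\mathbf{Work}(\mathcal F,\ell)$, and that $\Delta\ge Q^{\ell+1}\varepsilon(\mu)$ at that time. Then the call has progress at least $K^\ell$.*

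**Proof.** For $\ell=0$ this follows from Lemma 10. Let $\ell\ge1$ and $U=K^{\ell-1}$. It suffices to show that an iteration whose compression satisfies Lemma 8 has progress at least $U$. Let $\theta$ be the value of $\Delta_U$ at the start of that iteration.

If the recursive call ends with $\Delta\ge Q^\ell\varepsilon'(\mu)$, induction applies. Otherwise it ends with $\Delta<Q^{\ell+1}\max\{\varepsilon(\mu),\theta\}$. By the hypothesis, this means $\Delta<Q^{\ell+1}\theta$. By Lemma 10, the following call of **Refine** makes $U$ good steps or ends with $\Delta<\theta$. In the latter case more than $U$ edges have died in the iteration. //

**Lemma 12** *Under* (H), **Search** *returns a value at most $\mu$ with probability $1-o(1)$. If all $d_e=1$ and $\beta=n$, it returns an optimal assignment with probability $1-o(1)$.*

**Proof.** Stop the process when the run ends or ceases to be open. Let $N_{\rm cen}$ and $N_{\rm good}$ count the centering steps and the good steps up to then.

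A centering step has $r\cdot(Z-x)/\nu\le-\eta/\gamma$. By Lemma 1, it decreases $\Phi$ by at least $\rho^2$ in expectation. Initially $\Phi=O(m\log m)$. The number of steps is bounded, so summing the conditional expectations and using Lemmas 7 and 9(1) gives
$$\mathbb E\Phi+\rho^2\,\mathbb EN_{\rm cen}+\frac{\rho\kappa}{2}\,\mathbb EN_{\rm good}\le O(m\log m)+O(\rho\eta\Lambda U_0)=o(\rho\kappa U_0).$$
With probability $1-o(1)$, therefore, the run is lucky and
$$\Phi<m^2,\qquad N_{\rm cen}<U_0/(2\rho),\qquad N_{\rm good}<U_0/2 .$$

The first inequality shows that $Z$ is still live. The second, with $\Lambda U_0<U_0/(2\rho)$, shows that the cutoff was not reached. By the third, the total progress is below $U_0/2+m\le U_0$. Lemma 11, applied to the sketch $(c,d,0)$, then shows that the run did not end while open. So it finished with $Z$ live, and the returned value is at most $\mu$.

For unit denominators, take $\mu=\lambda^*$ and any optimal $Z$, so that $z=0$. If $\lambda\le\mu$ occurs, Lemma 6 gives $s\cdot\bar x=0$. Thus both ways of finishing imply $\Delta=0$, and every live assignment is optimal from then on. //

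It remains to analyze the search over the scales of the denominator.

**Theorem 13** *For real weights $c$ and positive real weights $d$, an optimal solution of* **FAP** *can be found with high probability in $m^{1+o(1)}$ arithmetic operations and comparisons. On rational input, all numbers computed have polynomial encoding length.*

**Proof.** There are $O(m)$ intervals in the recursion. By Lemma 12 and the repetitions, we may assume that every linear problem is solved correctly, and that the repeated searches succeed whenever they are used below under (H). This fails with probability $O(m^{-2})$. By Lemma 6, $UB\ge\lambda^*$ at all times.

Let $\mu_k$ be the least $t$ for which $\mathbf{FAP}(t)$ on $G_k$ has an optimal assignment $Z$ with $\operatorname{ratio}(Z)\le t$ and $d\cdot Z\ge d_k$. These values of $t$ form a closed set bounded below by $\lambda^*$. If the set is empty, put $\mu_k=\infty$. Write $\mu[i,j]=\min_{i\le k\le j}\mu_k$. Taking for $k$ the last edge of an optimal assignment shows that $\mu[1,m]=\lambda^*$.

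*If the test $(\star)$ succeeds, then $\mu[i,j]\le UB$.* Let $k$ be the larger of $i$ and the last edge of $X$. Then $X$ is optimal on $G_k$ and $d\cdot X\ge d_k$. Hence $\mu_k\le UB$.

*If $\mu[i,j]<UB$, then the test succeeds.* Take $k\in[i,j]$ with $\mu_k<UB$, and let $Z$ be the assignment in the definition of $\mu_k$. Then
$$(c-UB\,d)\cdot X\le(c-UB\,d)\cdot Z<0.$$
If $X$ is not contained in $G_k$, then $d\cdot X\ge d_k$. Otherwise, the optimality of $X$ at $UB$ and of $Z$ at $\mu_k$ gives $d\cdot X\ge d\cdot Z\ge d_k$.

We claim that $\mathbf{Visit}(i,j)$ either stops the algorithm or returns with $UB<\mu[i,j]$. It is enough to show that $UB\le\mu[i,j]$ before its last two lines. If the test fails, this was just proved. If it succeeds with $i=j$, then $d_i\le d\cdot Z\le nd_i$ for the assignment defining $\mu_i$. So (H) holds on $G_i$ for one of the values $\beta$, and Lemma 12 applies. If the test succeeds with $i<j$, use induction.

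Since $UB\ge\lambda^*=\mu[1,m]$, the call $\mathbf{Visit}(1,m)$ must stop the algorithm. By the Observation, its output is optimal.

By the claim, a subinterval can pass the test only if its value $\mu[\cdot,\cdot]$ is strictly smaller than those of all earlier siblings. In a random order, the expected number of such subintervals is at most $1+\ln K$. The recursion has depth at most $L$, so the expected number of visits is $O(KL(1+\ln K)^L)=m^{o(1)}$. Each visit makes $m^{o(1)}$ calls of **Search**. By Lemma 7, the expected time is $m^{1+o(1)}$. To obtain the stated bound with high probability, cut the algorithm off at a constant multiple of this time, repeat it $O(\log m)$ times, and take the best assignment.

Finally, consider rational input. The entries of a sketch arise from the weights by $O(L)$ linear maps with polynomially bounded integer coefficients. The numbers $t'$, $t_1$ and $M$ have polynomial length, since the minimizers can be taken at breakpoints. In each call of **Refine**, $\lambda$ equals $t_1$ plus $M/\beta$ times a rational of $O(\Psi)$ bits. A trial composes $O(L)$ further reductions. Each penalty is a product of at most $U_0/\rho$ factors $1\pm\rho$. The value $UB$ is either the ratio of an assignment or a value of $\lambda$ computed from the original weights. Hence all encoding lengths are polynomial. //

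## 6 Conclusion

The fractional assignment problem with real weights and positive denominators can be solved exactly, with high probability, in almost-linear time independent of the weights.

The output $X$ can also be certified. It is optimal exactly when its residual graph has a feasible potential for the weights $c-\operatorname{ratio}(X)d$. When such a potential exists, the real-weight shortest path algorithm of [10] finds it in $m^{1+o(1)}$ time with high probability. Checking the potential and restarting on failure gives an algorithm that is always correct and uses $m^{1+o(1)}$ operations in expectation.

We leave open whether randomization can be removed, and whether the factor $m^{o(1)}$ can be made polylogarithmic.
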